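# Targeted Train and Test Robustness and the Speed of Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification when one adversary sees both the training set and the test point and corrupts both. It may replace an $\eta$ fraction of the $m$ training examples, move the others by $\delta_1$ in $p$-Wasserstein distance, and move the test point by $\delta_2$. We bound the damage in terms of how fast reversible random walks can travel in the input space.

Suppose the space has Markov type $p\in[1,2]$ with constant $M$, and fix $r>2\delta_2$ and $\alpha\in(0,1]$. Every class of VC dimension $d$ then has a learner, not necessarily efficient, whose loss under attack is at most $1+\alpha$ times the best robust loss at radius $r$, plus
$$\widetilde O\Big(\frac{d}{\alpha^2}\Big(\frac1m+\eta+\Big(\frac{M\delta_1}{r-2\delta_2}\Big)^p\Big)\Big).$$
In every normed space, for $r\ge4\delta_2$ and fixed $\alpha$, the additive term is optimal up to a logarithm and the factor $M^p$.

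When each training point moves by at most $\delta_1$, we determine the margin needed for small constant loss on realizable data in every infinite-dimensional $\ell_q$. For large $d$ it is of order $\delta_2+d^{1/q}\delta_1$ if $q\le2$, and $\delta_2+\min\{d,\sqrt{qd}\}\,\delta_1$ if $q\ge2$. In $\ell_\infty^n$, a margin of $O(\delta_2+\sqrt{d\log n}\,\delta_1)$ suffices. For realizable halfspaces in $\ell_q^n$ with $q\ge2$, one convex program reaches small constant loss at margin $O(\delta_2)+\widetilde O(\sqrt n)\,\delta_1$. This is nearly optimal for polynomial sample sizes.

## 1. Introduction

A classifier can be attacked through its training data and through its test inputs. Awasthi, Balakrishnan and Vijayaraghavan (2022) proposed a common framework for the two threats and found them closely aligned. At the population level, a learner facing training perturbations of size $\delta_1$ and test perturbations of size $\delta_2$ can match the best robust loss at radius $2\delta_1+\delta_2$. A modest margin therefore pays for both.

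In that framework the training corruption is a change of distribution, made without knowledge of the test point. Many attacks have this knowledge. They choose a target and then compute small changes to the training inputs that alter the prediction on it (Shafahi et al., 2018; Geiping et al., 2021). Certified defenses accordingly try to prove that a given prediction survives all allowed changes to the training set and the test input (Weber et al., 2023; Lorenz et al., 2024).

For adversaries that replace a fraction of the examples, the limits of such defenses are known (Hanneke et al., 2022). A standard defense splits the data into blocks, most of which stay clean. It gives nothing against Wasserstein perturbations, which touch every block.

**Question:** *How much margin pays for train-time and test-time perturbations that are chosen together, and what property of the input space determines the answer?*

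**Our Contributions.** We show that $\delta_1$ should be replaced by the distance that a stationary reversible random walk can cover in $d$ steps of length $\delta_1$, where $d$ is the VC dimension. This distance is measured by *Markov type*, an invariant that Ball (1992) introduced to study extensions of Lipschitz maps. The upper bound holds in every metric space, and we prove matching lower bounds in all the spaces $\ell_q$.

**A general upper bound.** Theorem 5 gives the bound in the abstract for every VC class and arbitrary labels. It handles outliers, Wasserstein perturbations and adversarial examples together. If no good learner exists, linear programming duality produces a reversible walk on datasets, in which each step flips one label and slightly moves the other points. Markov type says that the points drift slowly. Many labels then flip while the points stay inside their margins, which a VC class cannot accommodate. The learner is not computationally efficient.

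**Lower bounds and the critical margin.** Each of the three additive terms is needed in every normed space, apart from the logarithm and the factor $M^p$ (Theorem 7). Now suppose that every training point moves by at most $\delta_1$. For large $d$, the margin at which all classes of VC dimension $d$ in $\ell_q$ become learnable to small constant loss from realizable data is $\Theta(\delta_2+K_q(d)\,\delta_1)$, where
$$K_q(d)=\begin{cases}d^{1/q},&1\le q\le2,\\ \min\{d,\sqrt{qd}\},&2\le q\le\infty.\end{cases}\tag{1}$$
The constants do not depend on $q$. At a small constant times this margin, there are classes for which no sample size gives a worst-case loss below $1/2$ (Theorem 8).

In $\ell_\infty^n$, the usual model for images, the coefficient of $\delta_1$ is only $O(\sqrt{d\log n})$. For comparison, certificates based on Gaussian smoothing control the Euclidean length of the training perturbation. On $d$ examples in $\ell_\infty^n$, that length can be $\sqrt{dn}\,\delta_1$.

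**Computationally efficient algorithms for linear classification.** Consider homogeneous halfspaces in $\ell_q^n$ with $q\ge2$, and realizable data of arbitrary norm. We give a convex program that reaches any fixed loss at margin $O(\delta_2+\sqrt{n\min\{q,\log n\}}\,\delta_1)$ (Theorem 10). In every norm, a learner with $m$ examples needs margin $\Omega(\sqrt{n/\log m}\,\delta_1)$ (Theorem 11).

**Comparison to related work.** Gao et al. (2021) formalized learning under targeted replacement of examples, and Levine and Feizi (2021) developed the block-voting defense. Hanneke et al. (2022) proved that the optimal realizable error is of order $d\eta$. Chornomaz et al. (2025) proved that the optimal agnostic excess error is $\widetilde\Theta(\sqrt{d\eta})$. These two results concern $\delta_1=\delta_2=0$, and in that case they are sharper than Theorem 5. Diochnos et al. (2019) gave lower bounds for attacks that delete training examples and perturb test inputs. We know of no published bound for general VC classes when a targeted adversary may move every training point.

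Without training corruptions, VC classes are robustly learnable (Montasser et al., 2019), with sample complexity linear in $d$ (Montasser, 2026; Hanneke and Shaeiri, 2026). Blanc and Valiant (2024) show that, on finite domains, subsampling reduces adversaries who see the sample to adversaries who do not. That reduction does not remove knowledge of the test point.

We borrow several ideas. Our graph of confusable datasets extends the one-inclusion graph (Haussler et al., 1994) and its global version (Montasser et al., 2022). The passage from a separation argument to a reversible chain goes back to Ball (1992). The final symmetrization resembles the comparison of retained and omitted examples in Hanneke and Shaeiri (2026). The main lower bound uses the graph covers of Arzhantseva et al. (2012) and Ostrovskii (2012), and the analysis for halfspaces uses a rank argument in the style of Alon (2009).

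## 2. Preliminaries and Definitions

Let $(\mathcal X,\rho)$ be a metric space and let $H$ be a nonempty class of functions $\mathcal X\to\{\pm1\}$ of VC dimension at most $d$, where $d\ge1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Set $\ell_r(h;x,y)=1$ if $h(x')\ne y$ for some $x'$ with $\rho(x,x')\le r$, and $\ell_r(h;x,y)=0$ otherwise. Define
$$\textit{robust-loss}(P,h,r)=\mathbb E_{(x,y)\sim P}\,\ell_r(h;x,y),\qquad \mathrm{OPT}_r(P)=\inf_{h\in H}\textit{robust-loss}(P,h,r).$$
We say that $P$ has *margin* $r$ if $\mathrm{OPT}_r(P)=0$. To avoid questions of measurability, distributions are countably supported, except in Theorem 10. A remark in Section 3 extends the main theorem to Borel distributions on separable spaces.

### 2.1. Definition of Robustness

**Definition 1 (Corruption)** *Let $S=(x_j,y_j)_{j\le m}$. A sequence $\widetilde S=(\widetilde x_j,\widetilde y_j)_{j\le m}$ is a $(p,\delta_1,\eta)$-corruption of $S$ if there is a set $J$ of at most $\eta m$ indices such that $\widetilde y_j=y_j$ for $j\notin J$ and*
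$$\sum_{j\notin J}\rho(x_j,\widetilde x_j)^p\le m\,\delta_1^p.$$
*For $p=\infty$ we require $\rho(x_j,\widetilde x_j)\le\delta_1$ for all $j\notin J$.*

**Definition 2 (Targeted loss)** *Fix the corruption parameters and a test radius $\delta_2$. The targeted loss of a learner $\mathsf{Alg}$ on $P$ is*
$$\mathbb P\Big[\,\mathsf{Alg}(\widetilde S)(z)\ne y\ \text{ for some corruption }\widetilde S\text{ of }S\text{ and some }z\text{ with }\rho(x,z)\le\delta_2\Big].$$
*The probability is over $S\sim P^m$, an independent $(x,y)\sim P$, and the learner's coins.*

The adversary thus also sees the coins. The learner knows $H$, the corruption parameters and the benchmark radius $r$, and its output need not lie in $H$.

An $(\infty,\delta_1,\eta)$-corruption is a $(p,\delta_1,\eta)$-corruption for every $p$. By coupling, a sample from a label-preserving $W_\infty$ perturbation of $P$ is such a corruption. Our upper bounds therefore also bound the expected robust loss in the $W_\infty$ model of Awasthi et al. (2022), with the benchmark taken at radius $r$.

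### 2.2. Markov type

**Definition 3 (Ball, 1992)** *The space $\mathcal X$ has Markov type $p$ with constant $M\ge1$ if, for every stationary reversible Markov chain $(Z_t)$ on a finite set, every map $g$ from that set to $\mathcal X$, and every integer $T\ge0$,*
$$\mathbb E\,\rho\big(g(Z_T),g(Z_0)\big)^p\le M^p\,T\;\mathbb E\,\rho\big(g(Z_1),g(Z_0)\big)^p.$$

**Fact 4** *Every metric space has Markov type $1$ with $M=1$. For $1\le q\le2$, the space $\ell_q$ has Markov type $q$ with $M=1$ (Ball, 1992). For $2\le q<\infty$, it has Markov type $2$ with $M=4\sqrt{q-1}$ (Naor et al., 2006).*

Comparing the $\ell_\infty$ and $\ell_q$ norms at $q=\max\{2,\ln n\}$ shows that $\ell_\infty^n$ has Markov type $2$ with $M=O(\sqrt{\log n})$ for $n\ge2$. Planar graph metrics (Ding et al., 2013) and nonnegatively curved Alexandrov spaces (Ohta, 2009) also have Markov type $2$.

## 3. From Markov type to train-and-test robustness

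**Theorem 5** *Let $\mathcal X$ have Markov type $p\in[1,2]$ with constant $M$. Let $r>2\delta_2$ and $\alpha\in(0,1]$, and put*
$$\Gamma=d\Big(\frac1m+\eta+\Big(\frac{M\delta_1}{r-2\delta_2}\Big)^p\Big),\qquad \Psi=\frac{C}{\alpha^2}\,\Gamma\ln\Big(e+\frac1\Gamma\Big).$$
*There is a randomized learner using $m$ examples whose targeted loss under $(p,\delta_1,\eta)$-corruptions is at most $(1+\alpha)\,\mathrm{OPT}_r(P)+\Psi$ for every $P$.*

We first describe the pairs of datasets that a learner cannot tell apart. Let $N=m+1$. A *dataset* is a sequence $v=(x_j(v),y_j(v))_{j\le N}$. Let $h_v\in H$ minimize $\sum_j\ell_r(h;x_j(v),y_j(v))$, and call the minimum $\mathrm{opt}(v)$.

An *observation of $v$ at $i$* is a pair $(\widetilde S,z)$, where $\widetilde S$ is a corruption of $v$ with its $i$-th example deleted and $\rho(z,x_i(v))\le\delta_2$. Two datasets $v,v'$ are *$i$-confusable* if they share an observation at $i$ and $y_i(v)\ne y_i(v')$.

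For such a pair, $\rho(x_i(v),x_i(v'))\le2\delta_2$. Fix a shared observation, and let $J_i(v,v')=J_i(v',v)$ be the union of the two sets of replaced indices. The labels of $v$ and $v'$ agree outside $J_i(v,v')\cup\{i\}$. By Minkowski's inequality,
$$|J_i(v,v')|\le2\eta m,\qquad\sum_{j\notin J_i(v,v')\cup\{i\}}\rho\big(x_j(v),x_j(v')\big)^p\le m(2\delta_1)^p.\tag{2}$$

The main step bounds every fractional matching of confusable pairs.

**Lemma 6** *Let $\pi$ be a finitely supported distribution on datasets. For each $i\le N$, let $Q_i(v,v')\ge0$ be symmetric, supported on $i$-confusable pairs, and such that $\sum_{v'}Q_i(v,v')\le\pi(v)$ for all $v$. Put $f_i=\sum_{v,v'}Q_i(v,v')$, summing over ordered pairs, and $f=\sum_if_i$. Then*
$$f/2\le(1+\alpha)\,\mathbb E_\pi\,\mathrm{opt}(v)+N\Psi.$$

**Proof** Set
$$\kappa=\frac\alpha8,\qquad\tau=\frac{\kappa d}{16\,m\Gamma},\qquad R=\frac{r-2\delta_2}{2}.$$
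Since $\Gamma\ge d/m$, we have $\tau\le1$.

*The walk.* On the support of $\pi$, let $K_i$ be the kernel that moves from $v$ to $v'\neq v$ with probability $Q_i(v,v')/\pi(v)$ and otherwise stays put. It is reversible with respect to $\pi$. Give each index an independent Poisson clock of rate one. Start at $V_0\sim\pi$, apply $K_i$ whenever clock $i$ rings, and stop at time $\tau$. Conditionally on all ring times, the state has law $\pi$ at every time.

*Examples drift slowly.* Fix $j$. Call a move from $v$ to $v'$ under $K_i$ *gentle for $j$* if $j\notin J_i(v,v')\cup\{i\}$. Define
$$D_j=\sum_{(i,v,v')\text{ gentle for }j}Q_i(v,v')\,\rho\big(x_j(v),x_j(v')\big)^p,\qquad E_j=\sum_{(i,v,v'):\ j\in J_i(v,v')}Q_i(v,v').$$

Replace every move that is not gentle for $j$ by staying put. Gentleness is symmetric in $v$ and $v'$, so the modified kernels are reversible. Over time $t$, the modified walk takes an independent Poisson$(Nt)$ number of steps of their average. The $p$-th moment of the displacement of $x_j$ in one such step is $D_j/N$. By Markov type, the $p$-th moment of its displacement at time $t$ is at most $M^ptD_j$.

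Now run the original walk from $\pi$ for time $t$, with clock $j$ switched off. The expected number of moves that are not gentle for $j$ is $tE_j$. Until the first such move, the walk can be coupled to agree with the modified one. Call the run *bad* if example $j$ changes its label or ends more than $R$ from its starting point. Markov's inequality gives
$$\mathbb P[\text{bad}]\le\frac t\tau\,\beta_j,\qquad\text{where }\ \beta_j=\tau\Big(E_j+\frac{M^pD_j}{R^p}\Big).\tag{3}$$
By (2) and $p\le2$,
$$\sum_j\beta_j\le\tau mf\Big(2\eta+\Big(\frac{4M\delta_1}{r-2\delta_2}\Big)^p\Big)\le\frac{16\,\tau m\Gamma}{d}\,f=\kappa f.\tag{4}$$

*The final hypothesis reveals which clocks rang.* Let $o_j=\mathbb E_\pi\,\ell_r(h_v;x_j(v),y_j(v))$, so that $o:=\sum_jo_j=\mathbb E_\pi\,\mathrm{opt}(v)$. Let $\nu_j$ count the rings of clock $j$. Evaluate the final hypothesis on the initial dataset:
$$\xi_j=\mathbf 1\big[h_{V_\tau}(x_j(V_0))\ne y_j(V_0)\big].$$

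Suppose $\nu_j=0$. If the run is not bad and $h_{V_\tau}$ has zero $\ell_r$ loss on example $j$ of $V_\tau$, then $\xi_j=0$.

Suppose instead that $\nu_j=1$, and condition on the time of the ring. With probability $f_j$, the ring flips $y_j$ and moves $x_j$ by at most $2\delta_2$. The runs before and after the ring each start from $\pi$. By (3), the probability that at least one of them is bad is at most $\beta_j$. If the flip occurs and neither run is bad, example $j$ ends with the opposite label, within distance $2R+2\delta_2=r$ of its starting point. Then $\xi_j=1$, unless $h_{V_\tau}$ has $\ell_r$ loss one on example $j$ of $V_\tau$. Hence
$$\mathbb E[\xi_j\mid\nu_j=0]\le o_j+\beta_j,\qquad\mathbb E[\xi_j\mid\nu_j=1]\ge f_j-o_j-\beta_j.\tag{5}$$

*A VC class cannot reveal much.* Let $A_j=\mathbf 1[\nu_j=1]$. Let $B_j$ be $\mathbf 1[\nu_j=0]$ times an independent Bernoulli$(\tau)$ variable. Both have mean $a=\tau e^{-\tau}$. Let $U=\{j:A_j+B_j=1\}$.

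Given $V_0$ and $U$, the variables $(A_j)_{j\in U}$ are independent fair bits. By Sauer's lemma, $(\xi_j)_{j\in U}$ lies in a set of at most $(e+e|U|/d)^d$ vectors that is determined by $V_0$ and $U$.

Take $\lambda=\kappa/3$. Then $e^\lambda+e^{-(1+\kappa)\lambda}\le2-\kappa\lambda+3\lambda^2=2$. So for each fixed $u\in\{0,1\}^U$, the variable $\exp\big(\lambda\sum_{j\in U}u_j(A_j-(1+\kappa)B_j)\big)$ has conditional mean at most one. Bound the maximum over the possible vectors by their sum, and apply Jensen's inequality twice. This gives
$$\mathbb E\sum_j\xi_j\big(A_j-(1+\kappa)B_j\big)\le\frac{3d}\kappa\ln\Big(e+\frac{eN\tau}d\Big)\le\frac{3d}\kappa\ln\Big(e+\frac1\Gamma\Big).$$

By (4) and (5), the left side is at least
$$a\big[(f-o-\kappa f)-(1+\kappa)(o+\kappa f)\big]\ge a\big[(1-3\kappa)f-(2+\kappa)o\big].$$
The lemma follows because $(1+\kappa/2)/(1-3\kappa)\le1+\alpha$ and $d/(\kappa a)\le16e\,m\Gamma/\kappa^2$. ■

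**Proof [Proof of Theorem 5]** We seek numbers $g_i(v)\in[0,1]$ such that
$$g_i(v)+g_i(v')\ge1\ \text{ for all $i$-confusable }v,v',\qquad\sum_ig_i(v)\le(1+\alpha)\,\mathrm{opt}(v)+N\Psi\ \text{ for all }v.\tag{6}$$

On a finite set of datasets, minimize $\max_v\big[\sum_ig_i(v)-(1+\alpha)\mathrm{opt}(v)\big]$ over $g\ge0$, subject to the first family of constraints. The dual linear program maximizes $f/2-(1+\alpha)\mathbb E_\pi\mathrm{opt}(v)$ over the pairs $(\pi,Q)$ of Lemma 6. Its value is therefore at most $N\Psi$. Truncating a primal solution at one solves (6) on the finite set. Each constraint is closed and involves finitely many variables, so Tychonoff's theorem gives a solution on all datasets.

The learner draws $i\in[N]$ and $\theta\in[0,1]$ uniformly. Given $\widetilde S$, it predicts $+1$ at $z$ exactly when $F(\widetilde S,z)>\theta$, where
$$F(\widetilde S,z)=\inf\big\{g_i(v):(\widetilde S,z)\text{ is an observation of }v\text{ at }i,\ y_i(v)=-1\big\}$$
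and the infimum of the empty set is one.

Insert the test example into $S$ at position $i$. The resulting dataset $v$ has law $P^N$ and is independent of $i$. If the test label is $-1$, every attack gives $F\le g_i(v)$. If it is $+1$, every attack gives $F\ge1-g_i(v)$, by (6). In both cases, the thresholds $\theta$ for which some attack succeeds have measure at most $g_i(v)$. The targeted loss is thus at most
$$\frac1N\,\mathbb E\sum_ig_i(v)\le\frac{1+\alpha}N\,\mathbb E\,\mathrm{opt}(v)+\Psi\le(1+\alpha)\,\mathrm{OPT}_r(P)+\Psi.\qquad■$$

**Remark.** Let $\mathcal X$ be separable and let $P$ be a Borel distribution for which the losses $\ell_r$ are measurable. Round each input to a countable set within distance $\zeta$, and apply the theorem with radii $\delta_1+\zeta$, $\delta_2+\zeta$ and $r-\zeta$. Every attack on the original data is an attack on the rounded data. For small $\zeta$ the quantity $\Gamma$ at most doubles, so the same bound holds in outer probability.

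## 4. Lower bounds and the critical margin

The first lower bound shows that all three terms in $\Gamma$ are needed.

**Theorem 7** *Let $\mathcal X$ be a nonzero normed space, $p\in[1,2]$ and $r>0$. There is a class of VC dimension at most $d$ such that every learner using $m$ examples has targeted loss at least*
$$c\,\min\Big\{1,\ d\Big(\frac1m+\eta+\Big(\frac{\delta_1}r\Big)^p\Big)\Big\}$$
*under $(p,\delta_1,\eta)$-corruptions, on some distribution of margin $r$. This holds even for $\delta_2=0$.*

**Proof** We work on a line and extend hypotheses to $\mathcal X$ through a norm-one projection onto it. Put $R=2r$ and take $d$ disjoint intervals of radius $5R$. In coordinates centered on interval $l$, a hypothesis is a threshold at $s_lR$, where $s_l\in\{\pm1\}$. It equals $-1$ outside the intervals. There are $2^d$ hypotheses, so the VC dimension is at most $d$.

Choose the signs uniformly. Give interval $l$ the mass
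$$\omega=\min\big\{1/d,\ \tfrac14\max\{1/m,\ \eta,\ (\delta_1/R)^p\}\big\},$$
split equally between the examples $(s_lR+R,+1)$ and $(s_lR-R,-1)$. Put the remaining mass on a distant negative example. The center of interval $l$ is always in the support, and its label is $-s_l$.

When that center is the test point, the adversary moves the positive training points of the interval to $R$ and the negative ones to $-R$. Each moves by $R$, and the result does not depend on $s_l$. With probability at least $3/4$ there are fewer than $4\omega m$ such points. In that case either there are none, or one of the two budgets covers the change. The average targeted loss is at least $d\cdot\frac\omega2\cdot\frac34\cdot\frac12$. ■

This attack moves a few points a long way. We now restrict to $(\infty,\delta_1,0)$-corruptions, where that is impossible.

Define the *critical margin* $r^*(\mathcal X,d)$ as the infimum of the radii $r$ with the following property. Every class of VC dimension at most $d$ has a learner, with some finite sample size, whose targeted loss is at most $1/10$ on all distributions of margin $r$. Taking $m=Cd$ and $\alpha=1$ in Theorem 5 gives
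$$r^*(\mathcal X,d)\le2\delta_2+CMd^{1/p}\delta_1.\tag{7}$$

**Theorem 8** *For all $1\le q\le\infty$ and all $d\ge C$, with $K_q$ as in (1),*
$$c\,\big(\delta_2+K_q(d)\,\delta_1\big)\le r^*(\ell_q,d)\le C\,\big(\delta_2+K_q(d)\,\delta_1\big).$$
*For every $r$ below the left side, some class of VC dimension at most $d$ forces worst-case targeted loss at least $1/2$ over distributions of margin $r$, for every learner and every sample size.*

The lower bound comes from a construction that works in any normed space.

**Lemma 9** *Let $\mathcal X$ be a normed space, $k\ge1$ an integer, and $R,\delta_1>0$. Suppose that for every finite set $E$ there are vectors $(u_e)_{e\in E}$ of norm at most one with*
$$\Big\|\sum_{e\in A}\pm u_e\Big\|>R\qquad\text{for all signs and all }A\subseteq E\text{ with }|A|\ge k.$$
*Then some class of VC dimension at most $Ck$ forces worst-case targeted loss at least $1/2$ over distributions of margin $R\delta_1$. This holds for every learner and every sample size, under $(\infty,\delta_1,0)$-corruptions, even with $\delta_2=0$.*

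**Proof** *The instances.* Fix $N\ge2$. Take a finite graph $G=(V,E)$ of girth greater than $20k$, with edges colored by $[N]$ so that each vertex meets exactly one edge of each color. Such a graph exists because the free product of $N$ copies of $\mathbb Z_2$ is residually finite.

Fix a vertex $v_0$. A *world* is a set $F\subseteq E$ whose odd-degree vertices are $\{v_0\}\triangle\{v(F)\}$ for some vertex $v(F)$. Toggling the edge of color $i$ at $v(F)$ gives another world $F^i$, and $(F^i)^i=F$. Join $F$ to each $F^i$. This graph of worlds covers $G$, so its girth also exceeds $20k$.

With offsets $c_j\in\mathcal X$ to be chosen, define
$$x_j(F)=c_j+2\delta_1\sum_{e\in F,\ \mathrm{color}(e)\ne j}u_e,\qquad y_j(F)=(-1)^{|\{e\in F:\ \mathrm{color}(e)=j\}|}.$$
Let $P_F$ be uniform on these $N$ examples, and put $r=R\delta_1$.

*Nearby points come from nearby worlds.* Suppose $\|x_j(F)-x_j(F')\|\le2r$. Then $F\triangle F'$ has fewer than $k$ edges of color other than $j$. At least half the edges of any cycle have such colors, so $F\triangle F'$ is a forest. Its odd-degree vertices are $\{v(F)\}\triangle\{v(F')\}$, so it is a single path, possibly empty. The path has fewer than $2k$ edges, and following it turns $F$ into $F'$. Hence $\mathrm{dist}(F,F')\le2k$ in the graph of worlds.

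*The class.* Let $X_j$ be the union over $F$ of the balls of radius $r$ around $x_j(F)$. Choose the offsets so that the sets $X_j$ are disjoint. For each $x\in X_j$, fix a world $F_x$ with $\|x-x_j(F_x)\|\le r$.

Set $h_F(x)=+1$ if $x\in X_j$ for some $j$ with $y_j(F)=+1$, and $\mathrm{dist}(F_x,F)\le2k$. Otherwise set $h_F(x)=-1$. By the previous step, $h_F$ equals $y_j(F)$ on the ball of radius $r$ around $x_j(F)$. So $P_F$ has margin $r$.

*Its VC dimension.* Suppose that $a\ge4k$ points are shattered, and let $h_{F_0}$ label them all $+1$. Their worlds $F_x$ lie within distance $2k$ of $F_0$. Any $F$ that labels one of them $+1$ lies within distance $4k$ of $F_0$. By the girth bound, distances within this neighborhood of $F_0$ are those of a tree.

Balls in a tree have VC dimension at most two. Indeed, among three vertices, the one closest to their median lies in every ball that contains the other two. So the conditions $\mathrm{dist}(F_x,F)\le2k$ produce at most $(a+1)^2$ patterns. Also, $y(F)$ differs from $y(F_0)$ in at most $4k$ coordinates, and at most $a$ coordinates are relevant. Therefore
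$$2^a\le1+(a+1)^2\big(ea/4k\big)^{4k},$$
which gives $a\le Ck$.

*The attack.* Choose $F$ uniformly. With probability at least $1-m/N$, the index $i$ of the test example does not occur in the training set. The adversary then moves each training point $x_j(F)$ to the midpoint of $x_j(F)$ and $x_j(F^i)$, a distance of at most $\delta_1$. The worlds $F$ and $F^i$ now give the same training set and the same test point, with opposite test labels. The average targeted loss is at least $\frac12(1-m/N)$.

Finally, place the constructions for all $N$ in disjoint regions and take the union of the classes. A shattered set lies in one region, where hypotheses from the other regions are identically $-1$. The VC bound is therefore unchanged, and we may let $N\to\infty$. ■

**Proof [Proof of Theorem 8]** The upper bound follows from (7) and Fact 4. For $q\ge2$, use the better of $p=1$ and $p=2$.

For the lower bound, apply Lemma 9 with $k=\lfloor d/C\rfloor$. If $q\le2$, take the standard basis vectors, whose signed sums have norm $|A|^{1/q}$. If $q\ge2$, take the coordinate functions in $L_q(\{\pm1\}^E)$, which is isometric to a subspace of $\ell_q$. A signed sum of $|A|$ of them has norm at least $c\min\{|A|,\sqrt{q|A|}\}$ (Hitczenko, 1993). This handles all $r\le cK_q(d)\delta_1$.

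For $r<\delta_2$, take two equally likely points at distance $2\delta_2$ with opposite labels. A single hypothesis gives them margin $r$, but both can be moved to their midpoint. ■

The argument extends to other norms. Let $\mathcal X$ be an infinite-dimensional Banach space, and let $p_0$ be the supremum of its Rademacher types. Then $\mathcal X$ contains every $\ell_{p_0}^n$ with distortion at most two (Maurey and Pisier, 1976). Lemma 9 gives $r^*(\mathcal X,d)\ge cd^{1/p_0}\delta_1$ for $d\ge C$. By (7), the exponent $1/p_0$ is exact whenever $p_0$ is also the supremum of the Markov types of $\mathcal X$.

## 5. Computationally efficient train-and-test-robust linear classification

Let $\mathcal X=\ell_q^n$ with $n\ge2$, and let $q^*$ be the dual exponent. The hypotheses are $x\mapsto\mathrm{sgn}\langle w,x\rangle$, and the corruptions are $(\infty,\delta_1,0)$-corruptions.

**Theorem 10** *Let $2\le q\le\infty$, $\varepsilon\in(0,1/2)$ and $r>0$. Suppose that some $w^*$ with $\|w^*\|_{q^*}\le1$ satisfies $y\langle w^*,x\rangle\ge r$ almost surely under $P$, and that*
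$$r\ge C\Big(\delta_2+\delta_1\sqrt{\frac{n\,(\min\{q,\ln n\}+\ln(1/\varepsilon))}\varepsilon}\Big),\qquad m\ge\frac{Cn\ln(1/\varepsilon)}\varepsilon.$$
*Then the polynomial-time algorithm in Figure 1 outputs a halfspace and has targeted loss at most $\varepsilon$.*

> **LOGMARGIN**$(\widetilde S,q,r,\varepsilon)$
>
> 1. Replace $q$ by $\min\{q,\max\{2,\ln n\}\}$. Set $s=6+2\ln(1/\varepsilon)$ and $B=s/r$.
> 2. Let $\phi(u)=e^{s-u}$ for $u\le s$, and $\phi(u)=1-\ln(1+u-s)$ for $u\ge s$.
> 3. Over the ball $\|w\|_{q^*}\le2B$, minimize the following convex function to additive accuracy $1$:
> $$\sum_{j=1}^m\phi\big(y_j\langle w,\widetilde x_j\rangle\big)+\frac{m+1}{2B^2}\,\|w\|_{q^*}^2.$$
> 4. **Output:** the halfspace given by the solution $\widehat w$.

Figure 1: Regularized minimization of a loss with a logarithmic tail.

We outline the proof, which is given in Appendix A. The logarithmic tail makes the objective sensitive to relative changes in large margins. This is why no bound on $\|x\|$ is needed. A successful attack changes the target's margin by a large relative amount, while strong convexity keeps the relative changes at the other examples small on average. The attackable examples therefore index a matrix that is close to the identity and has rank at most $n$. There cannot be many of them.

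The factor $\sqrt n$ cannot be avoided, up to logarithms, with polynomially many examples.

**Theorem 11** *Let $n,m\ge2$ and $\delta_1>0$, and equip $\mathbb R^n$ with any norm. For homogeneous halfspaces, every learner using $m$ examples has targeted loss at least $3/8$ on some distribution of margin $c\,\delta_1\sqrt{n/\ln m}$, even with $\delta_2=0$. In every nonzero normed space, the same holds for some class of VC dimension at most $d$, at margin $c\,\delta_1\sqrt{d/\ln m}$.*

**Proof** Choose a unit vector $u$ and a functional $w_0$ of dual norm one with $\langle w_0,u\rangle=1$. Identify $\ker w_0$ with Euclidean $\mathbb R^{n-1}$. Let $N=4m$. A random choice gives Euclidean unit vectors $a_1,\dots,a_N$ in this space with $|a_i\cdot a_j|\le\kappa:=C\sqrt{(\ln m)/n}$ for $i\ne j$.

Put $R=\delta_1/\kappa$. For $\sigma\in\{\pm1\}^N$, let $\theta=R\sum_i\sigma_ia_i$, and let $P_\sigma$ be uniform on the examples
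$$x_j=La_j-b_ju,\qquad y_j=\sigma_j,\qquad\text{where }\ b_j=R\sum_{i\ne j}\sigma_i\,(a_i\cdot a_j).$$
Regard $\theta$ as a functional that vanishes on $u$. Then $w=w_0+\theta/L$ satisfies $\langle w,x_j\rangle=R\sigma_j$. For large $L$ its dual norm is below two, so $P_\sigma$ has margin $R/2$.

Choose $\sigma$ uniformly. With probability at least $3/4$, the test index $i$ is absent from the training set. The adversary then deletes the term containing $\sigma_i$ from every $b_j$, which moves each point by at most $\delta_1$. Neither the corrupted sample nor $x_i$ depends on $\sigma_i$, so the prediction is wrong with probability $1/2$.

For the second claim, take $a_j\in\mathbb R^d$ and work on a line, as in Theorem 7. Choose long disjoint intervals with centers $c_j$, and place example $j$ at $c_j-b_j$. On interval $j$, define $h_\theta(c_j+t)=\mathrm{sgn}(\theta\cdot a_j+t)$. These are signs of a $d$-dimensional affine family of functions, so their VC dimension is at most $d$. The same attack applies. ■

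## 6. Alternative Definition and Discussion

A weaker adversary sees the training set, but must corrupt it before the test point is drawn. Performance is then measured by the ordinary robust loss. Against this adversary, the margin in (7) gives vanishing excess loss, with competitive ratio one.

**Theorem 12** *Let $\mathcal X$ have Markov type $p\in[1,2]$ with constant $M$. Let $\delta_1>0$, $m\ge2$ and $r\ge2\delta_2+CMd^{1/p}\delta_1$. There is a deterministic learner such that, for every $P$,*
$$\mathbb E_{S\sim P^m}\ \sup_{\widetilde S}\ \textit{robust-loss}\big(P,\mathsf{Alg}(\widetilde S),\delta_2\big)\le\mathrm{OPT}_r(P)+C\sqrt{\frac{d\ln^2m}m},$$
*where $\widetilde S$ ranges over the $(\infty,\delta_1,0)$-corruptions of $S$.*

The proof, in Appendix B, boosts the learner of Theorem 5. Our lower bounds use the adversary's knowledge of the test point, and we do not claim them for this weaker model.

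Several questions remain for the targeted model. For $p=\infty$ we have located the margin needed for constant loss, but not the rate at which the optimal loss decays above it. We do not know whether Markov type gives the exact exponent in every infinite-dimensional Banach space. Our efficient algorithm needs realizable data and $q\ge2$, and it would be interesting to remove either restriction.

## Appendix A. Linear Classification: Proof of Theorem 10

We begin with the rank bound.

**Lemma 13** *Let $A$ be a real $k\times k$ matrix of rank at most $n$ with unit diagonal. Suppose that $\sum_{j\ne i}\min\{A_{ij}^2,1\}\le L$ for every $i$, where $L\ge1$. Then $k\le8nL$.*

**Proof** Keep each index independently with probability $1/(2L)$. Call a kept index good if its row sum above, restricted to kept indices, is less than one. By Markov's inequality, a kept index is good with probability at least $1/2$. So some outcome has $k'\ge k/(4L)$ good indices. Their principal submatrix has trace $k'$ and squared Frobenius norm at most $2k'$. The squared trace is at most the rank times the squared Frobenius norm, so $k'\le2n$. ■

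**Setup.** Step 1 of the algorithm increases $\delta_1$ and $\delta_2$ by a factor of at most $e$, and preserves $\|w^*\|_{q^*}\le1$. We may therefore assume $q\le\max\{2,\ln n\}$. Write $\|\cdot\|_*$ for the $\ell_{q^*}$ norm. The function $\mathcal R(w)=\frac12\|w\|_*^2$ is $(q-1)^{-1}$-strongly convex in this norm (Ball et al., 1994). It satisfies $\langle\nabla\mathcal R(w),w\rangle=\|w\|_*^2$ and $\|\nabla\mathcal R(w)\|_q=\|w\|_*$.

Let $\psi=-\phi'$ and $\sigma(u)=1+\max\{u-s,0\}$. Then $\phi''=\psi/\sigma$ is decreasing and $\ln\phi''$ is $2$-Lipschitz. Treating $u\ge s$ and $u<s$ separately gives
$$\phi''(v)\ge\phi''(u)/8\qquad\text{whenever }v\le u+\sigma(u).\tag{8}$$
Put $\zeta=2B\delta_1=2s\delta_1/r$. Since $s\le C/\varepsilon$, the assumption on $r$ gives $\zeta\le1/192$ and $2B\delta_2\le s/4$.

Fix $N=m+1$ clean examples and write $a_j=y_jx_j$. Call $i$ *attackable* if, for some corruption of the other $m$ examples, some permitted output errs within distance $\delta_2$ of $x_i$. By exchangeability, it suffices to show that at most $\varepsilon N$ indices are attackable.

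**The clean solution.** Let $w$ be the unconstrained minimizer of
$$F(w)=\sum_{j\le N}\phi(\langle w,a_j\rangle)+\frac N{B^2}\mathcal R(w).$$
Put $u_j=\langle w,a_j\rangle$, $\psi_j=\psi(u_j)$, $\sigma_j=\sigma(u_j)$ and $c_j=\phi''(u_j)$. Let
$$\omega_j=\psi_j\sigma_j=c_j\sigma_j^2=\max\{1,e^{s-u_j}\},\qquad G=\frac1N\sum_j\psi_j,\qquad b=\frac{\|w\|_*}B.$$

Optimality says that $\sum_j\psi_ja_j=(N/B^2)\nabla\mathcal R(w)$. Pairing with $w^*$ gives $G\le b/s$. Pairing with $w$ and using $\psi(u)(u-s)\le1$ gives $b^2\le1+sG\le1+b$. Hence
$$\|w\|_*\le2B,\qquad\sum_jc_j\le\sum_j\psi_j\le2N/s.\tag{9}$$
In particular, at most $Ne^{-s/2}\le\varepsilon N/2$ indices have $u_j<s/2$.

**The effect of one attack.** Let $i$ be attackable with $u_i\ge s/2$. Let $\widetilde a_j$ for $j\ne i$ be the corrupted examples, $\widetilde F$ their objective, and $\widehat w$ the output. Since the attack succeeds,
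$$\langle\widehat w,a_i\rangle\le2B\delta_2\le s/4\le u_i-\sigma_i.$$
So the segment from $w$ to $\widehat w$ contains a point $w+\Delta_i$ with $\langle\Delta_i,a_i\rangle=-\sigma_i$. By (9), $w$ is feasible for the algorithm's program. Convexity then gives $\widetilde F(w+\Delta_i)\le\widetilde F(w)+1$.

For $j\ne i$, write $\widetilde u_j=\langle w,\widetilde a_j\rangle$, $t_j=\langle\Delta_i,a_j\rangle$ and $\widetilde t_j=\langle\Delta_i,\widetilde a_j\rangle$. Since $\|\Delta_i\|_*\le4B$,
$$|\widetilde u_j-u_j|\le\zeta,\qquad|\widetilde t_j-t_j|\le\delta_1\|\Delta_i\|_*\le2\zeta,\qquad|\psi(\widetilde u_j)-\psi_j|\le3\zeta c_j.$$

Let $T_j=\min\{\widetilde t_j^{\,2},\sigma_j|\widetilde t_j|\}$. By (8), $\phi''\ge c_j/8$ within distance $\sigma_j/2$ of $\widetilde u_j$. Together with convexity, this gives
$$\phi(\widetilde u_j+\widetilde t_j)-\phi(\widetilde u_j)-\phi'(\widetilde u_j)\,\widetilde t_j\ge c_jT_j/32.$$
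Since $\nabla F(w)=0$, we also have
$$-\langle\nabla\widetilde F(w),\Delta_i\rangle=\omega_i+\sum_{j\ne i}\big(\psi(\widetilde u_j)-\psi_j\big)\widetilde t_j+\sum_{j\ne i}\psi_j(\widetilde t_j-t_j).$$
Expanding $\widetilde F(w+\Delta_i)-\widetilde F(w)\le1$ now yields
$$\frac1{32}\sum_{j\ne i}c_jT_j+\frac{N\|\Delta_i\|_*^2}{2qB^2}\le1+\omega_i+3\zeta\sum_{j\ne i}c_j|\widetilde t_j|+\frac{2N\delta_1}s\|\Delta_i\|_*.\tag{10}$$

We absorb the last two terms. First, $3\zeta|\widetilde t_j|\le T_j/64+144\zeta^2$. For $|\widetilde t_j|\le\sigma_j$ this is the AM–GM inequality, and otherwise it follows from $\zeta\le1/192$. Second, by AM–GM, the last term of (10) is at most $N\|\Delta_i\|_*^2/(2qB^2)+2Nq\delta_1^2/r^2$.

Put $\Lambda=N(q+s)\delta_1^2/r^2$. By (9), $\zeta^2\sum_jc_j\le8\Lambda$. It follows that $\sum_{j\ne i}c_jT_j\le C(\omega_i+\Lambda)$. Finally, $\min\{t_j^2,\sigma_j^2\}\le2T_j+8\zeta^2$, so
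$$\sum_{j\ne i}\omega_j\min\Big\{\frac{\langle\Delta_i,a_j\rangle^2}{\sigma_j^2},\,1\Big\}\le C(\omega_i+\Lambda).\tag{11}$$

**Counting attackable indices.** The attackable indices with $u_i\ge s/2$ have $1\le\omega_i\le e^{s/2}$. Split them into at most $s$ groups according to $\omega_i\in[2^l,2^{l+1})$.

Within a group, the matrix $A_{ij}=-\langle\Delta_i,a_j\rangle/\sigma_j$ has unit diagonal and rank at most $n$. By (11), Lemma 13 applies with $L=C(1+2^{-l}\Lambda)$. Summing over the groups, the fraction of attackable indices is at most
$$\frac\varepsilon2+\frac{Cn(s+\Lambda)}N=\frac\varepsilon2+\frac{Cns}N+\frac{Cn(q+s)\delta_1^2}{r^2}\le\varepsilon.\qquad■$$

## Appendix B. Alternative Definition: Proof of Theorem 12

We combine boosting with sample compression, as in Montasser et al. (2019). The compression argument is applied to sets that depend only on the clean sample.

**A weak learner.** Apply Theorem 5 with $t=Cd$ examples, $\eta=0$, training radius $2\delta_1$, test radius $\delta_1+\delta_2$ and benchmark radius $r'=r-\delta_1$. Fix the threshold $\theta=1/2$. A successful attack then requires $g_i(v)\ge1/2$, so the bound at most doubles. For large enough constants, the targeted loss is at most $1/4$ on every distribution of margin $r'$. The only remaining coin is $i\in[t+1]$.

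A *description* $\omega\in[t+1]\times[m]^t$ specifies that coin and a sequence of $t$ sample positions. Say that $\omega$ *$(a,b)$-protects* $(x,y)$ on a sample $S$ if the weak learner predicts $y$ at every point within distance $b$ of $x$, whenever each of its $t$ inputs from $S$ is moved by at most $a$.

**The algorithm.** Given $\widetilde S$, find a largest set $I$ of positions on which some $h\in H$ has zero $\ell_{r'}$ loss. For every distribution on $I$, some description $(2\delta_1,\delta_1+\delta_2)$-protects, on $\widetilde S$, corrupted examples of total mass at least $3/4$. By the minimax theorem, some distribution on descriptions protects each corrupted example in $I$ with probability at least $3/4$.

Let $L=\lceil8\ln m\rceil+1$. By Hoeffding's inequality and a union bound, there is a list $\Omega$ of $L$ descriptions such that each corrupted example in $I$ is protected by more than half of them. Output the majority vote of the corresponding weak hypotheses, trained on $\widetilde S$.

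**Analysis.** For any list $\Omega$, let $G_\Omega$ be the set of examples that are $(\delta_1,\delta_2)$-protected on the clean sample $S$ by more than half of the list. The list chosen by the algorithm has three properties.

1. The output has zero $\ell_{\delta_2}$ loss on $G_\Omega$, since $\widetilde S$ is within distance $\delta_1$ of $S$ at every position.
2. By the triangle inequality, $G_\Omega$ contains every clean example with position in $I$.
3. We have $m-|I|\le\min_h\sum_j\ell_r(h;x_j,y_j)$, since $r=r'+\delta_1$.

There are at most $((t+1)m^t)^L$ lists, and each $G_\Omega$ depends on at most $tL$ clean examples. We may assume $tL\le m/2$, as otherwise the claimed bound is trivial. Apply Hoeffding's inequality to the remaining examples and take a union bound over lists. This gives
$$\mathbb E\max_\Omega\Big[P(G_\Omega^{\,c})-\frac1m\big|\{j:(x_j,y_j)\notin G_\Omega\}\big|\Big]\le C\sqrt{\frac{tL\ln m}m}.$$
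The maximum does not depend on the corruption. Combining it with the three properties, and using $tL\le Cd\ln m$, proves the theorem. ■
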